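# The Price of a Scalar Reward in Best-of-$N$ Preference Learning: Limits, Rates, and Design Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-$N$ preference data is usually turned into a reward function, on the premise that a scalar score loses nothing when the annotator follows one. We show that this premise is false and determine the loss. Suppose a noiseless annotator maximizes a reward from a known class whose comparisons have VC dimension $d$, and test prompts may be new. By recent results on bagging, a pairwise vote among consistent rewards finds the best of $N$ candidates with probability $1-O(d/n)$ after $n$ labels, for every $N$. This vote can be intransitive. We prove that, for every such class, the accuracy attainable uniformly in $N$ by learners that output *any* reward function converges to exactly $1/\chi$, where $\chi$ is a fractional dichromatic number of near-unanimous votes within the class. It equals one for networks of fixed size and is infinite for a one-parameter class of rewards on strings. At finite $N$, the worst-case accuracy of the best reward learner is $(d/nN)^{\Theta(d/n)}$. Thus $O(d)$ labels can make a preference model 99% accurate while the accuracy of every reward model vanishes polynomially in $N$. Finally, we show that this price can be paid with unlabeled generations, and we determine how many are needed.

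## 1 Introduction

A common way to collect preference data is to sample $N$ responses to a prompt and ask an annotator for the best one. A reward model is fitted to the answers and later used to select among new responses. Pukdee, Balcan and Ravikumar (2026a) studied this pipeline for an annotator who follows a latent reward. They derived the targets of the Bradley–Terry (BT) objective, described a tradeoff in $N$, and left open what can be gained by going beyond BT reward learning.

One can depart from BT by changing the loss, enlarging the model, or averaging an ensemble. Each of these still returns one score per response. A larger departure is a preference model, which compares two responses directly and may contain cycles. The usual argument for such models is that human preferences can be intransitive. That argument says nothing about an annotator who does follow a reward. We ask two questions about this most favorable case.

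1. For which reward classes can a learned reward select the best of $N$ responses, using a number of labels that does not depend on $N$?
2. When it cannot, how fast does accuracy fall with $N$, and what does it cost to restore it?

Our starting point is the bagging method of Montasser (2026) and Hanneke and Shaeiri (2026). It gives an ensemble that, on most new prompts, prefers the true winner to each competitor almost unanimously. However, near-unanimous votes can form cycles. A score must overrule some vote on every cycle, and the data need not reveal which vote is safe to overrule. We show that this is exactly the obstruction.

**Contributions.**

1. *Limits:* For every class of finite comparison dimension, we identify the limiting accuracy of reward learning as $1/\chi$, for a purely combinatorial parameter $\chi$ (Theorem 4.4). We show that $\chi=1$ for fixed piecewise-polynomial architectures, and we prove a zero–one law for lexicographic rewards on strings.
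2. *Rates:* The worst-case accuracy of the best reward learner is $(d/nN)^{\Theta(d/n)}$ for all $n\ge 2d$ and $N\ge2$ (Theorem 5.1). For an explicit class with $D$ parameters, the exponent of decay in $N$ lies between $D/(n+D+1)$ and $D/(n-D)$. These bounds hold even if the annotator ranks all candidates.
3. *Design principles:* In the worst case, a reward model with error $\varepsilon$ needs $\Theta(d/\varepsilon)$ labeled candidate sets and $\Theta((d/\varepsilon)\log(N/\varepsilon))$ candidate sets in total (Theorem 5.2). A preference model needs only the labeled ones.

The use of a scalar reward therefore has a statistical cost even when the reward assumption is exactly correct.

## 2 Related Work

**Best-of-$N$ Data and Overoptimization.** Pukdee et al. (2026a,b) analyze BT learning through margin and connectivity, which measures how well training comparisons cover test comparisons. Our training and test distributions coincide, so the loss we find has a different cause. Gao et al. (2023) measured overoptimization empirically, and Sriraman and Block (2026) analyze Best-of-$N$ for a proxy with a given error. Aouad et al. (2026) derive a scaling law for independent Gaussian rewards. Their impossibility bound applies to every use of the data, so it does not separate rewards from preference models.

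**Preference Models and Social Choice.** Munos et al. (2024) and Dong et al. (2026) study true preferences that no reward represents. Here the true preference is a reward. Classical reductions turn a pairwise classifier into a ranking after seeing the items to be ranked (Balcan et al., 2008; Ailon and Mohri, 2008), whereas a reward scores each item alone. The fractional dichromatic number is studied by Mohar and Wu (2016) and, for elections, by Colinot and Newman (2026). Substituting cycles into cycles is a standard way to destroy large acyclic sets (see Berger et al., 2013). Dimension thresholds for supermajority rule go back to Greenberg (1979).

**Improper Learning.** Learners confined to the hypothesis class can fail in multiclass and robust learning (Daniely and Shalev-Shwartz, 2014; Montasser et al., 2019), and can lose a logarithm in binary classification (Bousquet et al., 2020). Those bounds do not cover our learners, which may output any score. We borrow two of their ideas: hiding the target among consistent decoys, and a coupon-collector argument. The closest positive result is due to Hanneke and Shaeiri (2026), who combine bagging with the projection number of Bousquet et al. to obtain a sufficient condition for proper robust learning. Hou (2026) uses cyclic triangles against a different restriction, local regularization. To our knowledge, neither a characterization of Best-of-$N$ learnability by arbitrary scores nor a separation growing with $N$ was known.

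## 3 Problem Setup

Let $\mathcal X$ and $\mathcal Y$ be countable sets of contexts and responses. Let $\mathcal H$ be a class of rewards $r:\mathcal X\times\mathcal Y\to\mathbb R$ without ties, meaning that each $r(x,\cdot)$ is injective. An *instance* consists of $r^*\in\mathcal H$, a context distribution, and a base distribution $P_{\rm base}(\cdot\mid x)$. The learner knows only $\mathcal H$.

A *slate* consists of a random context $x$ and independent responses $y_1,\dots,y_N\sim P_{\rm base}(\cdot\mid x)$, with $N\ge2$. Its label is the winner $y^+=\arg\max_{y_i}r^*(x,y_i)$. The learner receives $n$ independent labeled slates. A reward is *consistent* if it ranks each of their winners first.

A *preference model* assigns to each context an asymmetric relation $\succ_x$ on $\mathcal Y$. A reward $r$ is the special case in which $y\succ_x y'$ means $r(x,y)>r(x,y')$.

**Definition 3.1 (Accuracy).** On a fresh slate, let
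$$\operatorname{Acc}(\succ)=\Pr\big[y^+\succ_x y_i\text{ for every }y_i\ne y^+\big],\qquad \operatorname{err}=1-\operatorname{Acc}.$$
Let $\operatorname{Acc}^{\rm pref}_{n,N}(\mathcal H)$ be the supremum, over randomized learners, of the infimum, over instances, of the expected accuracy. Define $\operatorname{Acc}^{\rm rew}_{n,N}(\mathcal H)$ in the same way for learners that output a reward. This reward may be any function on $\mathcal X\times\mathcal Y$ and need not lie in $\mathcal H$.

On the event in Definition 3.1, any knockout tournament finds $y^+$ with $N-1$ comparisons. Both kinds of model can therefore be used for selection.

**Definition 3.2 (Comparison dimension).** The comparison dimension $d$ of $\mathcal H$ is the VC dimension of the classifiers $(x,y,y')\mapsto\mathbf 1[r(x,y)>r(x,y')]$, $r\in\mathcal H$. We assume $1\le d<\infty$.

**Assumption 3.3 (Fresh contexts).** Every context $x$ has infinitely many copies, that is, contexts $x'$ such that every $r\in\mathcal H$ ranks $\mathcal Y$ in the same way at $x$ and at $x'$.

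This lets the generator depend on features of the prompt that the reward class ignores, so test prompts can be new. It is used only in the impossibility results.

## 4 Characterizing the Limit of Reward Learning

### 4.1 Voting among Consistent Rewards

Say that $r$ *opposes* the pair $(y,y')$ at $x$ if $r(x,y')>r(x,y)$.

**Definition 4.1 (Supermajority digraph).** Let $\mu$ be a finitely supported distribution on $\mathcal H$ and let $0<\tau\le1/2$. The digraph $\Gamma_\tau(\mu,x)$ on $\mathcal Y$ has an arc $y\to y'$, for $y\ne y'$, if the rewards opposing $(y,y')$ at $x$ have $\mu$-mass less than $\tau$.

Fix a rule that maps each realizable multiset of labeled slates to a consistent member of $\mathcal H$. Given the sample $S$, keep each slate independently with probability $1/2$ and apply the rule. Let $\mu_S$ be the law of the result.

**Lemma 4.2 (Bagging; Hanneke and Shaeiri, 2026).** *With probability at least $1-\varepsilon_n(\tau)$ over $S$ and a fresh slate, $\Gamma_\tau(\mu_S,x)$ has an arc from $y^+$ to every other response in the slate, where*
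$$\varepsilon_n(\tau)=\frac{6d\ln(6/\tau)}{\tau(n+1)}.$$

This is their argument, with the comparisons of a slate in place of a perturbation set. We include a proof for completeness. Taking $\tau=1/2$ gives, for every $N$,
$$\operatorname{Acc}^{\rm pref}_{n,N}(\mathcal H)\ge1-\frac{30d}{n+1}.\tag{1}$$

### 4.2 From Votes to Rewards

A vertex set is *acyclic* if it induces no directed cycle. The fractional dichromatic number of a finite digraph $\Gamma$ is defined by
$$\frac1{\chi_f(\Gamma)}=\min_\nu\ \max_{W\text{ acyclic}}\nu(W),$$
where $\nu$ ranges over distributions on the vertices. By the minimax theorem, some random acyclic set contains each vertex with probability at least $1/\chi_f(\Gamma)$.

**Definition 4.3 (Cyclicity).** Let $\chi_\tau(\mathcal H)$ be the supremum of $\chi_f$ over all $\mu$, all $x$, and all finite induced subdigraphs of $\Gamma_\tau(\mu,x)$. The cyclicity of $\mathcal H$ is $\chi(\mathcal H)=\inf_{\tau}\chi_\tau(\mathcal H)\in[1,\infty]$.

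**Theorem 4.4 (Limit of reward learning).** *Let $\mathcal H$ have finite comparison dimension and satisfy Assumption 3.3. For all $n$, $N$ and $\tau$,*
$$\operatorname{Acc}^{\rm rew}_{n,N}(\mathcal H)\ge\frac{1-\varepsilon_n(\tau)}{\chi_\tau(\mathcal H)}.\tag{2}$$
*Conversely, for every $n$,*
$$\limsup_{N\to\infty}\operatorname{Acc}^{\rm rew}_{n,N}(\mathcal H)\le\frac1{\chi(\mathcal H)}.\tag{3}$$
*Consequently,*
$$\lim_{n\to\infty}\ \inf_{N\ge2}\ \operatorname{Acc}^{\rm rew}_{n,N}(\mathcal H)=\frac1{\chi(\mathcal H)}.$$

So rewards can be learned with a sample size independent of $N$ if and only if $\chi(\mathcal H)=1$. By (1), preference models need no such condition.

For (2), we draw a random acyclic set, sort it, and put all other responses below it. The converse is harder, because a cyclic vote is inconsistent with every reward and so cannot itself serve as an instance. We first replace $\mu$ by a long list of rewards in which each arc has boundedly many opponents. Each context then omits the arcs opposed by the true reward or by a random set of decoys. The resulting instance is realizable, hides the true reward, and retains any given arc with high probability. Proofs for this section are in Appendix A.

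### 4.3 Fixed Architectures and Sequence Rewards

Cyclicity can be computed for broad families. The first is modeled on the piecewise-decomposable dual classes of Balcan et al. (2021).

**Definition 4.5 (Piecewise finite-dimensional class).** A class $\mathcal H$ is piecewise finite-dimensional if there are an integer $p$, a family $\mathcal B$ of subsets of $\mathcal H$ with finite VC dimension, and a finite-dimensional space $\mathcal V$ of real functions on $\mathcal H$, with the following property. For each $(x,y)$, the class can be partitioned into at most $p$ members of $\mathcal B$, on each of which $r\mapsto r(x,y)$ agrees with a member of $\mathcal V$.

**Proposition 4.6.** *Every piecewise finite-dimensional class has $\chi=1$.*

This covers tie-free families of linear heads, or of ReLU networks with a fixed architecture, on a fixed feature map. The pieces are the activation patterns. Each is defined by boundedly many polynomial inequalities of bounded degree in the weights, so $d$ and the VC dimension of $\mathcal B$ are finite (Goldberg and Jerrum, 1995). The situation changes when one scoring rule is reused along responses of unbounded length.

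**Definition 4.7 (Lexicographic rewards).** Let $\mathcal G$ be a class of injective scores on a countable alphabet. Each $g\in\mathcal G$ orders finite strings by the score of the first token at which they differ, with a proper prefix ranked below its extensions. This countable order has a real-valued representation. Let $\mathcal G^{\rm lex}$ be the resulting reward class on $\mathcal X=\mathbb N$, with rewards that ignore the context.

**Proposition 4.8 (Zero–one law).** *The classes $\mathcal G$ and $\mathcal G^{\rm lex}$ have the same comparison dimension. If for some $\tau$ all the digraphs $\Gamma_\tau$ of $\mathcal G$ are acyclic, then $\chi(\mathcal G^{\rm lex})=1$. Otherwise $\chi(\mathcal G^{\rm lex})=\infty$.*

**Example 4.9 (The class $\mathcal H_D$).** A token is a pair $(b,z)\in[D]\times(\mathbb Q\cap[0,1))$, viewed as a point on the $b$-th of $D$ circles. For $\theta\in[0,1)^D$, let
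$$g_\theta(b,z)=b+\big((z-\theta_b)\bmod1\big),$$
and let $\mathcal H_D$ be the lexicographic class. A comparison within circle $b$ asks whether $\theta_b$ lies in a half-open circular interval. Hence $k\ge1$ such comparisons have at most $2k$ outcomes, no three are shattered, and $d\le2D$.

Restrict $z$ and $\theta_b$ to multiples of $1/K$ and identify them with elements of $\mathbb Z_K$. Then
$$\text{token }c\text{ is preferred to token }c-1\text{ unless }c=\theta_b.\tag{4}$$
These comparisons form a cycle, and each is opposed by only one of the $K$ values of $\theta_b$. Since $K$ is arbitrary, $\chi(\mathcal H_D)=\infty$. Already for $D=1$, no fixed number of labels gives reward learners positive accuracy uniformly in $N$.

## 5 Sample Complexity

We next determine how quickly this failure appears. Proofs are in Appendix B, and we do not optimize constants.

### 5.1 Accuracy at Finite $N$

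**Theorem 5.1 (Accuracy of reward learning).** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $\mathcal H$ has comparison dimension at most $d$ and $n\ge2d$, every learner that returns a consistent $\hat r\in\mathcal H$ satisfies*
$$\mathbb E\operatorname{Acc}(\hat r)\ge\Big(\frac d{nN}\Big)^{Cd/n}.$$

*(b) If $d\ge2$, $D=\lfloor d/2\rfloor$ and $n\ge2d$, then*
$$\operatorname{Acc}^{\rm rew}_{n,N}(\mathcal H_D)\le\Big(\frac d{nN}\Big)^{cd/n}.$$

*(c) For fixed $n>D$, as $N\to\infty$,*
$$N^{-\frac D{n-D}-o(1)}\le\operatorname{Acc}^{\rm rew}_{n,N}(\mathcal H_D)\le N^{-\frac D{n+D+1}+o(1)}.$$

*The upper bounds remain valid if, at each training context, the learner is told the base distribution and the true ranking of its support.*

The last clause covers complete rankings and all four pair constructions of Pukdee et al. (2026a), including Best-vs-Random and Best-vs-Worst. With $n=3000d$, the vote in (1) is 99% accurate for every $N$. At the same sample size, every reward learner has accuracy at most $N^{-c/3000}$ on some instance.

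Part (a) is a uniform convergence bound. It applies to BT training on all winner–loser pairs once the total loss is below $\ln2$. By (b), no other loss, larger model or average of scores improves its worst-case exponent by more than a constant factor.

**Remark.** The failure is not confined to near-ties in reward. The data is ordinal, so we may close the class under increasing transformations at each context without changing $d$ or $\chi$. In the instances proving (3) and part (c), the best response can then have reward near one while the rest of the support has reward near zero.

### 5.2 Labels and Generation

Suppose that the learner also receives $m$ independent unlabeled slates.

**Theorem 5.2 (Label–generation frontier).**

*(a) For every $\mathcal H$ and $m\ge2d$, some learner returns $\hat r\in\mathcal H$ with*
$$\mathbb E\operatorname{err}(\hat r)\le\frac{120d}{n+1}+\frac{20d}m\ln\frac{mN}d.$$

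*(b) There are absolute constants $c',\varepsilon_0>0$ such that any reward learner with expected error at most $\varepsilon\le\varepsilon_0$ on every instance of $\mathcal H_D$ has*
$$n\ge\frac D{16\varepsilon}\qquad\text{and}\qquad n+m\ge\frac{c'D}\varepsilon\ln\frac N\varepsilon.$$
*The first inequality also holds for preference learners.*

The learner in (a) labels the extra slates by the vote and fits a reward to these labels. Distilling an improper predictor in this way is a known device (Urner et al., 2011), and it resembles the self-training of Pace et al. (2024). Part (b) shows that it uses an optimal amount of both resources, up to constants.

> **Design Principles.**
> 1. When the goal is to select among candidates, let an ensemble vote on each pair. Merging it into one score can forfeit the guarantee (1).
> 2. When a score is required and labels are scarce, distill the vote on about $\log(N/\varepsilon)$ times as many unlabeled slates.
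> 3. Without unlabeled slates, a worst-case guarantee for a score requires the label budget to grow with $d\log N$.

## 6 Conclusion and Future Work

A reward can describe an annotator perfectly and still be an inefficient form in which to learn that annotator's choices. Cyclicity determines the limiting loss for each class. The worst-case accuracy gap is polynomial in $N$, and closing it takes logarithmically more slates.

Our results concern noiseless annotators and worst-case base distributions. They do not address computation, and we have not measured the effect in trained language models. All our examples have $\chi\in\{1,\infty\}$, and we do not know whether other values occur when $d$ is finite. By Theorem 4.4, this asks whether reward learning with constant accuracy, uniformly in $N$, can always be boosted.

## A Proofs for Characterizing the Limit of Reward Learning

We use four standard facts about a set family of VC dimension at most $d$.

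- **(F1)** It has at most $(k+1)^d$ traces on $k$ points, and at most $(ek/d)^d$ if $k\ge d$ (Sauer, 1972).
- **(F2)** Its dual family has VC dimension less than $2^{d+1}$ (Assouad, 1983).
- **(F3)** For each $\delta>0$ there is $M=M(d,\delta)$ such that, for every distribution $\mu$, some $M$ sets approximate every member of the family up to a symmetric difference of mass at most $\delta$ (Dudley, 1978).
- **(F4)** Let $\Pi(k)$ be the maximum number of traces on $k$ points, and let $\hat P$ be the empirical measure of $m$ independent draws from $P$. The probability that some member $E$ has $P(E)-\hat P(E)>t\sqrt{P(E)}$ is at most $4\Pi(2m)e^{-mt^2/4}$ (Anthony and Shawe-Taylor, 1993).

In the impossibility proofs we draw the instance at random. A bound on the average accuracy then holds for some fixed instance.

### A.1 Proof of Lemma 4.2

Fix $n+1$ labeled slates. For $J\subseteq[n+1]$, let $r_J$ be the output of the consistent rule on the slates in $J$. Call $i$ *bad* if the conclusion fails for slate $i$ when the other $n$ slates form the sample. For each bad $i$, fix a winner–loser pair of slate $i$ that is opposed by $r_J$ for at least a $\tau$ fraction of the sets $J\not\ni i$.

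Suppose there are $b\ge d$ bad indices. Let $J$ be uniform, and let $F_J$ be the set of bad indices whose fixed pair $r_J$ opposes. Then $\mathbb E|F_J|\ge\tau b/2$. Consistency gives $F_J\cap J=\emptyset$, so $\Pr[F_J=F]\le2^{-|F|}$ for every $F$. By Jensen's inequality and (F1),
$$2^{\tau b/2}\le\mathbb E\,2^{|F_J|}\le\#\{\text{values of }F_J\}\le(eb/d)^d.$$
With $u=b/d$ and $a=3/\tau$, this gives $u\le a(1+\ln u)\le u/2+a\ln(2a)$. Hence $b\le(6d/\tau)\ln(6/\tau)$, which is also true when $b<d$. By exchangeability, the last slate is bad with probability at most $\varepsilon_n(\tau)$. ∎

### A.2 Proof of Theorem 4.4: Attainability

Assume $\chi_\tau=\chi_\tau(\mathcal H)<\infty$, fix $S$ and $x$, and enumerate $\mathcal Y$. For each $k$, some random subset of the first $k$ responses is acyclic in $\Gamma_\tau(\mu_S,x)$ and contains each of them with probability at least $1/\chi_\tau$. Take a subsequential weak limit on the compact space $\{0,1\}^{\mathcal Y}$. Containing a given response or a given cycle is a clopen event, and there are countably many cycles. The limit is therefore an almost surely acyclic set $W_x$ that contains every response with probability at least $1/\chi_\tau$.

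Give score $0$ to responses outside $W_x$. Reachability inside $W_x$ is a strict partial order. We can therefore assign scores in $(0,1)$ to its members one at a time, so that scores strictly decrease along directed paths in $W_x$.

Every member of $W_x$ now scores strictly above all its out-neighbors. This reward is correct whenever the event of Lemma 4.2 holds and $y^+\in W_x$. Given $S$, the sets $W_x$ are drawn independently of the test slate, which proves (2). ∎

### A.3 Proof of Theorem 4.4: Impossibility

Let $d^*$ be the dual VC dimension of the comparison class, which is finite by (F2). The first lemma turns a small fraction of opponents into a bounded number.

**Lemma A.1 (Few opponents).** *For every $K$ there is $\tau>0$ with the following property. For all $\mu$ and $x$, there is a list $r_1,\dots,r_K\in\mathcal H$ such that every arc of $\Gamma_\tau(\mu,x)$ is opposed by at most $d^*$ entries.*

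*Proof.* Put $t=d^*+1$ and $\tau=1/M$, for an integer $M\ge2$. The sets of opponents of arcs have mass less than $1/M$ and form a family of VC dimension at most $d^*$. Let $q$ be the probability that $t$ independent draws from $\mu$ all lie in one such set.

On that event, fix such a set and make $M$ further draws. By Markov's inequality, with probability at least $1/2$ at most one of them lies in the set. So with probability at least $q/2$, some trace on the $M+t$ draws has size at most $t+1$ and contains the first $t$ draws.

There are at most $(M+t+1)^{d^*}$ traces, and a trace of size at most $t+1$ contains at most $t+1$ subsets of size $t$. Permuting the draws at random gives
$$q\le\frac{2(t+1)(M+t+1)^{d^*}}{\binom{M+t}{t}}.$$
The right side tends to zero as $M\to\infty$ and does not depend on $\mu$ or $x$. Choose $M$ so that $\binom Kt$ times this bound is less than one. By a union bound, $K$ independent draws have the required property with positive probability. ∎

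Given $\theta\in[K]$ and $\alpha\in(0,1)$, a *decoy set* contains $\theta$ and contains each other index independently with probability $\alpha$.

**Lemma A.2 (Decoys).** *Let $\theta$ be uniform on $[K]$, and let $A_1,\dots,A_t,A$ be conditionally independent decoy sets. Then $w=\max_k\Pr[k\in A\mid A_1,\dots,A_t]$ satisfies*
$$\mathbb Ew\le\alpha+\frac{1-\alpha}{K\alpha^t}.$$

*Proof.* Let $V=\bigcap_iA_i$, with $V=[K]$ if $t=0$. The likelihood of the observed sets is constant for $\theta\in V$ and zero otherwise. So the posterior is uniform on $V$, and $w=\alpha+(1-\alpha)/|V|$. Since $|V|-1\sim\operatorname{Bin}(K-1,\alpha^t)$,
$$\mathbb E\frac1{|V|}=\frac{1-(1-\alpha^t)^K}{K\alpha^t}\le\frac1{K\alpha^t}.\qquad∎$$

*Proof of (3).* Fix $n$, a number $\rho>1/\chi(\mathcal H)$, a number $\alpha\in(0,1)$, and an integer $B$. Take $K\ge\alpha^{-n-1}$, and take $\tau$ from Lemma A.1. Since $\chi_\tau(\mathcal H)>1/\rho$, there are $\mu$, $x_0$, a finite induced subdigraph $\Gamma$ of $\Gamma_\tau(\mu,x_0)$, and a vertex distribution $\nu$ under which every acyclic set has mass less than $\rho$. Let $r_1,\dots,r_K$ be given by Lemma A.1.

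**Part 1: The instance.** Draw $\theta$ uniformly from $[K]$ and set $r^*=r_\theta$. The context is uniform over $B$ copies of $x_0$. Independently for each copy $x$, draw $a_x\sim\nu$ and an independent decoy set $A_x$. Let $P_{\rm base}(\cdot\mid x)$ be uniform on
$$\{a_x\}\cup\{y:\ a_x\to y\text{ in }\Gamma,\text{ and no }r_k\text{ with }k\in A_x\text{ opposes }(a_x,y)\}.$$
Since $\theta\in A_x$, the best response in this support is $a_x$.

**Part 2: The learner's information.** Let $v$ be the number of vertices of $\Gamma$. Except with probability $\eta_N=(n+1)v(1-1/v)^N$, all training and test slates contain their entire supports. Modify the training labels by reporting $y_1$ whenever $a_x$ is absent from the slate. This changes nothing outside the exceptional event. The modified sample can be generated from the pairs $(a_x,A_x)$ at the training contexts, without further reference to $\theta$. Reveal these pairs, and let $\hat r$ be the learner's output on the modified sample.

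**Part 3: The test slate.** Except with probability $n/B$, the test context $x$ is new. Condition on such a sequence of contexts, on the revealed pairs, and on $\hat r$. Let $W$ be the set of vertices that $\hat r(x,\cdot)$ scores strictly above all their out-neighbors in $\Gamma$. It is acyclic, so $a_x\in W$ with probability less than $\rho$.

If $a_x\notin W$, choose an arc $a_x\to y$ with $\hat r(x,y)\ge\hat r(x,a_x)$, without looking at $A_x$. The arc has at most $d^*$ opponents in the list. Hence $y$ is missing from the support with conditional probability at most $d^*w$, and Lemma A.2 gives $\mathbb Ew\le2\alpha$. If $y$ is in the support and the slate contains the whole support, then $\hat r$ errs. Therefore
$$\operatorname{Acc}^{\rm rew}_{n,N}(\mathcal H)\le\rho+2d^*\alpha+n/B+\eta_N.$$
Let $N\to\infty$. Since $B$, $\alpha$ and $\rho>1/\chi(\mathcal H)$ were arbitrary, (3) follows. Combining it with (2), as $n\to\infty$ and then $\tau\to0$, gives the stated limit. ∎

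### A.4 Proof of Proposition 4.6

Let $k=\dim\mathcal V$ and $\gamma=1/(3(k+1))$. Fix $\delta\in(0,1)$, let $M$ be given by (F3) for $\mathcal B$, and put $\tau=\gamma\delta2^{-M}$. Fix any $\mu$ and $x$. The $M$ approximating sets divide $\mathcal H$ into at most $2^M$ cells. Draw a cell $U$ with probability $\mu(U)$. Call $y$ *tame* if one of its pieces has mass greater than $1-\gamma$ under $\mu(\cdot\mid U)$.

Draw $r,r'$ independently from $\mu(\cdot\mid U)$. They belong to the same approximating sets, and each has marginal law $\mu$. So they lie in different pieces of $y$ with probability at most $2p\delta$. Given a cell on which $y$ is not tame, this probability is at least $\gamma$. Thus $y$ is tame with probability at least $1-2p\delta/\gamma$.

Let $W$ be the set of tame responses if $\mu(U)\ge\delta2^{-M}$, and let $W=\emptyset$ otherwise. Each response lies in $W$ with probability at least $1-\delta-2p\delta/\gamma$.

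Suppose $W$ contains a cycle of $\Gamma_\tau(\mu,x)$. For $y\in W$, let $f_y\in\mathcal V$ be the function on its dominant piece. The differences $f_y-f_{y'}$ over the arcs of the cycle sum to zero. By Carathéodory's theorem, a convex combination of at most $k+1$ of them is identically zero.

Each arc is opposed with conditional probability less than $\gamma$. Allowing also for the two dominant pieces, each difference is positive with conditional probability greater than $1-3\gamma=1-1/(k+1)$. Some reward therefore makes all the selected differences positive, a contradiction. Hence $W$ is acyclic and $1/\chi_\tau\ge1-\delta-2p\delta/\gamma$. Let $\delta\to0$. ∎

### A.5 Proof of Proposition 4.8

Every comparison of strings is constant over the class or equals a comparison of tokens. One-token strings give the converse, so the dimensions agree.

Suppose the string digraph $\Gamma_\tau$ has a cycle, and let $v$ be the longest prefix common to its strings. The string $v$ is not on the cycle, since it is unanimously below its extensions. The tokens following $v$ are not all equal. After consecutive repetitions are removed, they form a closed walk in the token digraph. So acyclic token digraphs give $\chi_\tau(\mathcal G^{\rm lex})=1$.

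Otherwise, for every $\tau$, some token digraph has a cycle, say of length $K$. Consider all strings of length $L$ over its tokens. An acyclic set of these strings omits some first token entirely, because one string for each first token would form a cycle. By induction on $L$, it has density at most $(1-1/K)^L$. Letting $L\to\infty$ gives $\chi_\tau=\infty$ for every $\tau$. ∎

## B Proofs for Sample Complexity

### B.1 Consistent Rewards

Let $\Pi(m)$ be the maximum number of patterns of correct and incorrect answers of $\mathcal H$ on $m$ labeled slates. A pattern is determined by at most $mN$ comparisons. So $\Pi(m)\le(emN/d)^d$ for $m\ge d$. For $\mathcal H_D$, Example 4.9 gives $\Pi(m)\le(2mN)^D$.

**Lemma B.1.** *(i) On $m\ge2d$ independent slates, with $\widehat{\operatorname{err}}$ denoting empirical error,*
$$\mathbb E\sup_{r\in\mathcal H}\big(\operatorname{err}(r)-2\,\widehat{\operatorname{err}}(r)\big)\le\frac{20d}m\ln\frac{mN}d.$$
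*(ii) For an integer $k\ge2$, the probability that some $r\in\mathcal H$ with $\operatorname{Acc}(r)\le1/k$ is consistent with $n$ slates is at most $2\Pi(kn)(3/k)^n$.*

*Proof.* (i) The inequality $\operatorname{err}-\widehat{\operatorname{err}}\le t\sqrt{\operatorname{err}}$ implies $\operatorname{err}\le2\,\widehat{\operatorname{err}}+t^2$. By (F4), the supremum exceeds $u>0$ with probability at most $4\Pi(2m)e^{-mu/4}$. Its expectation is thus at most $4(1+\ln(4\Pi(2m)))/m$. Since $mN/d\ge4$, this gives the claim.

(ii) If such an $r$ exists, fix one and draw $(k-1)n$ further slates. By Markov's inequality, with probability at least $1/2$ it is correct on at most $2n$ of them. Now permute all $kn$ slates at random. A fixed pattern with at most $3n$ correct answers is correct on the first $n$ slates with probability at most $(3/k)^n$. Take a union bound over patterns. ∎

*Proof of Theorem 5.1(a).* Put $\lambda=(d/n)\ln(nN/d)$. If $\lambda\le1/40$, part (i) gives expected accuracy at least $1-20\lambda\ge e^{-40\lambda}$.

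Otherwise take $k=\lceil98e^{2\lambda}\rceil$. Since $n\ge2d$, the probability in (ii) is at most $2(enN/d)^d3^nk^{-n/2}\le1/2$. The expected accuracy is then at least $1/(2k)\ge e^{-2\lambda}/198\ge e^{-214\lambda}$. ∎

For the lower bound in Theorem 5.1(c), use $\Pi(kn)\le(2knN)^D$ in (ii). The probability is at most $1/2$ for some $k=O(N^{D/(n-D)})$, with a constant depending on $n$ and $D$.

### B.2 Every Ranking Loses to a Short List of Challengers

The proof of Proposition 4.8 uses exponentially many competitors for each string. The next lemma shows that one random competitor per position suffices. This is what makes the decay polynomial in $N$.

Draw $a$ uniformly from $\mathbb Z_K^T$. For each position $j$, define the *challenger*
$$y^j=(a_1,\dots,a_{j-1},\,a_j-1,\,\xi^j_{j+1},\dots,\xi^j_T),$$
where all the $\xi$'s are independent and uniform.

**Lemma B.2 (Challengers).** *Let $K\ge2$, $\ell\ge3$, $R=\lceil2\ell\ln\ell\rceil$ and $L=2KR$. For every total order on $\mathbb Z_K^T$ and every set $I$ of $L$ positions,*
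$$\Pr[a\text{ is above }y^j\text{ for all }j\in I]\le4/\ell.$$

*Proof.* For a prefix $v$, let $z_v$ be the highest extension of $v$ such that at least a $1/\ell$ fraction of the extensions of $v$ lie at or above it. Less than a $1/\ell$ fraction lie strictly above $z_v$. For a proper prefix $v$, let $c(v)$ be the token $c$ for which $z_{vc}$ is lowest.

Call $j\in I$ *marked* if $a_j=c(a_{<j})$. Given the preceding tokens, each position is marked with probability $1/K$. So the number of marks is $\operatorname{Bin}(L,1/K)$, with mean $2R$. By Chebyshev's inequality, there are fewer than $R$ marks with probability at most $2/R\le1/\ell$.

Call a marked $j$ *safe* if $a$ is strictly above $z_{a_{\le j}}$. Whether $j$ is among the first $R$ marks is determined by $a_{\le j}$. Given this prefix, a marked $j$ is safe with probability less than $1/\ell$. So the expected number of safe positions among the first $R$ marks is at most $R/\ell$. By Markov's inequality, this number is at least $R/2$ with probability at most $2/\ell$.

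Outside these two events there are at least $R/2$ marked positions that are not safe. At each of them, writing $v=a_{<j}$, the string $a$ is at or below $z_{v\,a_j}$, which is below $z_{v\,(a_j-1)}$. Given $a$, the challenger $y^j$ is therefore above $a$ with probability at least $1/\ell$, independently across these positions. All of them are below $a$ with probability at most $(1-1/\ell)^{R/2}\le1/\ell$. Adding the three bounds proves the lemma. ∎

### B.3 The Hard Instance

Fix $K,\ell,L$ as in Lemma B.2, together with $\alpha\in(0,1)$ and positive integers $s\le D$ and $B$. Put $T=sL$. Draw $\theta$ uniformly from $\mathbb Z_K^D$ and use the corresponding reward of Example 4.9.

Form $g=\lfloor D/s\rfloor$ disjoint groups of $s$ circles. Assign $B$ contexts to each group, and let the context distribution be uniform over these $gB$ contexts. At a given context, divide the $T$ positions into $s$ runs of length $L$, one for each circle of its group. Interpret the entries of a run as tokens on that circle.

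Independently at each context, draw $a,y^1,\dots,y^T$ as above. Also draw an independent decoy set $A^b\ni\theta_b$ for each circle $b$ of the group. If position $j$ uses circle $b$ and $a_j\in A^b$, replace $y^j$ by the empty string. The base distribution is uniform over the resulting $T+1$ entries.

A retained challenger has $a_j\ne\theta_b$. By (4), the true ranking is $a$, then the retained challengers in decreasing order of $j$, then the empty string. We reveal $a$, the challengers and the decoy sets at each training context. These determine the base distribution and the ranking of its support, so the sample carries no further information about $\theta$.

**Lemma B.3.** *Condition on the sequence of training and test contexts. Suppose that the test context is new and that its group contains $t$ distinct training contexts. Put*
$$\delta=\frac{4s}\ell+2e^{-N/(T+1)},\qquad\bar w=\alpha+\frac{1-\alpha}{K\alpha^t}.$$
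*If $\delta\le1$, every reward learner errs with probability at least $(1-\delta)(1-\bar w^s)$.*

*Proof.* Condition also on the revealed information and the learned reward. Break its ties at the test context to obtain a total order. This order is independent of that context's $a$ and challengers. By Lemma B.2, with probability at least $1-4s/\ell$, every run has a challenger above $a$. Choose one in each run without looking at the test decoy sets.

The circles are independent under the posterior. So all $s$ chosen challengers are replaced with probability at most $\prod_bw_b$, where $w_b$ is the quantity in Lemma A.2 for circle $b$. If one is retained, it appears in the test slate together with $a$ with probability at least $1-2e^{-N/(T+1)}$, and then the learner errs.

The conditional error is therefore at least $(1-\delta)(1-\prod_bw_b)$. Given the contexts, the $w_b$ are independent and have means at most $\bar w$. Taking expectations proves the lemma. ∎

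*Proof of the upper bound in Theorem 5.1(c).* For a large integer $k$, take
$$s=D,\qquad\alpha=1/k,\qquad K=k^{n+1},\qquad\ell=B=k^D.$$
Then $\bar w\le2/k$ and $T=O(k^{n+D+1}\ln k)$. If $N\ge(T+1)D\ln k$, then $\delta=O(k^{-D})$, and the accuracy is at most $n/B+\delta+(2/k)^D=O(k^{-D})$. The largest admissible $k$ is $N^{1/(n+D+1)-o(1)}$. ∎

### B.4 Proof of Theorem 5.1(b)

Here $D\ge d/3$ and $n\ge4D$. We use the inequality
$$u+\eta(1-u)\le u^{1/4}\qquad\text{for }0<u\le1,\ \ 0\le\eta\le\min\{u,1/2\}.\tag{5}$$
For $u\le1/4$, the left side is at most $2u\le u^{1/2}$. For $u\ge1/4$, it is at most $(1+u)/2$, which is at most the concave function $u^{1/4}$ at both ends of $[1/4,1]$.

**Part 1: Dependence on $N$.** Suppose $N\ge2^{24}$. In the hard instance, take
$$K=\lfloor N^{1/6}\rfloor\ge16,\quad\ell=K^2,\quad s=\min\{D,K\},\quad B=nK,\quad t_0=\frac{2n}g,\quad\alpha=K^{-1/(2t_0)}.$$
Then $R\le K^3$ and $T\le2K^5$, so $\delta\le4/K+2e^{-K/3}\le5/K$.

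The test context is new except with probability $1/K$. If $s=D$, then $g=1$ and $t\le t_0$ always. Otherwise $s=K$, and the number of training slates in the test group is binomial with mean $n/g\ge K$. Chebyshev's inequality gives $t\le t_0$ except with probability $1/K$.

When $t\le t_0$, inequality (5) gives $\bar w\le\alpha+(1-\alpha)K^{-1/2}\le\alpha^{1/4}$. Since $sg\ge D/2$,
$$\bar w^s\le K^{-sg/(16n)}\le u:=K^{-D/(32n)}.$$
By Lemma B.3, the error is at least $(1-7/K)(1-u)$. Since $7/K\le\min\{u,1/2\}$, a second use of (5) bounds the accuracy by $u^{1/4}$. As $K\ge N^{1/7}$,
$$\operatorname{Acc}^{\rm rew}_{n,N}(\mathcal H_D)\le N^{-D/(896n)}.\tag{6}$$

**Part 2: Dependence on $n/d$.** Let $N\ge2$ be arbitrary. Let $k\ge2$ be the least integer with $k\ln k\ge2n/D$, so that $k=O((n/D)/\ln(n/D))$. Put $K=k+1$ and draw $\theta$ uniformly from $\mathbb Z_K^D$.

Use $2n$ equally likely contexts. Each independently draws a uniform circle $b$ and a uniform $c\in\mathbb Z_K\setminus\{\theta_b\}$. Its base distribution is uniform on the one-token strings $c$ and $c-1$ of circle $b$. By (4), the first is better. Reveal $(b,c)$ at every training context. The posterior of $\theta_b$ is uniform on the set $V_b$ of values not revealed for circle $b$.

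Condition on a context sequence whose test context is new, which happens with probability at least $1/2$. Given $\theta$, the variable $U=|V_b|-1$ is a sum of $k$ pairwise negatively correlated indicators, and
$$\mathbb EU\ge k\Big(1-\frac1{Dk}\Big)^n\ge ke^{-2n/(Dk)}\ge1.$$
Thus $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2$, and the second moment inequality gives $\Pr[|V_b|\ge2]\ge1/2$.

On each circle $b$, the learned reward at the test context fails to rank some token $c_b$ strictly above $c_b-1$. With probability at least $1/4$ we have $c_b\ne\theta_b$. In that case the test context uses $(b,c_b)$ with probability $1/(Dk)$, and both responses appear with probability at least $1/2$. Summing over $b$, and including the probability of a new context, gives error at least $1/(16k)$. Hence, for an absolute constant $c_1>0$,
$$\operatorname{Acc}^{\rm rew}_{n,N}(\mathcal H_D)\le(D/n)^{c_1D/n}.\tag{7}$$

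For $N\ge2^{24}$, the geometric mean of (6) and (7) proves the claim. For smaller $N$ we have $\ln N\le12\ln(n/D)$, so (7) suffices. ∎

### B.5 Proof of Theorem 5.2

**Part 1: Distillation.** Train the preference model of (1) on the labeled slates. Label each unlabeled slate with the response that beats all the others, or with its first response if there is none. Let $\beta$ be the fraction of these labels that are wrong. Then $\mathbb E\beta\le30d/(n+1)$.

Choose $\hat r\in\mathcal H$ whose top response disagrees with the fewest of these labels. Since $r^*$ disagrees with a $\beta$ fraction, $\hat r$ misses the true winner on at most a $2\beta$ fraction of the slates. Lemma B.1(i) now proves (a).

**Part 2: Labels.** Suppose $n\ge2D$, and draw $\theta$ uniformly from $\{0,1/2\}^D$. Give each of $D$ contexts probability $1/n$, and put the remaining mass on a context with a single response. At context $b$, let the base distribution be uniform on the one-token strings $(b,0)$ and $(b,1/2)$. Their order is determined by the fair bit $\theta_b$, and unlabeled slates are independent of $\theta$.

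The test context is one of these $D$ contexts, and is absent from the labeled sample, with probability $(D/n)(1-1/n)^n\ge D/(4n)$. Both responses then appear with probability at least $1/2$, and any preference model errs on them with probability at least $1/2$. The error is therefore at least $D/(16n)$. With fewer than $2D$ labels it is at least $1/32$, since extra labels can be ignored. This proves the first inequality for $\varepsilon<1/32$.

**Part 3: Slates.** Let $c$ be the constant in Theorem 5.1(b). Put $c'=c/2$ and $M=\lfloor(c'D/\varepsilon)\ln(N/\varepsilon)\rfloor$. For $\varepsilon$ below an absolute constant, $M\ge4D$ and $M/(2D)\ge\varepsilon^{-1/2}$.

If $n+m\le M$, the learner can be simulated from $M$ labeled slates. By Theorem 5.1(b) with $d=2D$, its worst-case error is at least
$$1-\exp\Big(-\frac{2cD}M\ln\frac{MN}{2D}\Big)\ \ge\ 1-\exp\Big(-\frac{cD}M\ln\frac N\varepsilon\Big)\ \ge\ 1-e^{-2\varepsilon}\ >\ \varepsilon.$$
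Hence $n+m>M$, which proves the second inequality. ∎
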